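# NECESSARY AND SUFFICIENT CONDITIONS FOR THE CONVERGENCE OF PRIMAL ESTIMATES IN CONTINUOUS DUAL BARRIER-PROJECTION METHODS

Claude

*Autonomous unpublished manuscript*

Continuous dual barrier-projection methods for linear programming are studied without non-degeneracy assumptions, when the starting point is interior and the same barrier-type transformation is applied to every slack variable. The transformations for which the estimate of the primal solution converges on every problem are characterized in terms of regular variation, as are those for which its time average converges. Examples are constructed in which an arbitrarily small oscillation in the scaling keeps the estimate a fixed distance from the primal feasible set at all large times.

## INTRODUCTION

The dual barrier-projection methods of Evtushenko and Zhadan [1] move through the dual feasible set and, at each point, compute an estimate $x$ of the primal solution. A method is determined by a space transformation, which enters through a scaling function $\theta(v)$ of the slack variable. The quadratic transformation gives $\theta(v)=v$, and the exponential one gives $\theta(v)=v^2$, as in affine scaling. By Theorem 1 of [1], the estimate converges locally to the primal solution if the solutions are non-degenerate and $\theta$ is continuously differentiable with $\dot\theta(0)>0$ (Condition 2 of [1]).

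For degenerate problems several sufficient conditions are known. Adler and Monteiro [2] proved that the estimates converge along continuous affine scaling trajectories, and Saigal [3] treated discrete methods with power scalings. For more general $\theta$, the known results concern the time average of the estimate, which is essentially the multiplier on the central path of a separable barrier. Its convergence was proved for the entropy in [4], and for classes of barriers and penalties in [5]–[7]. Known examples of divergence use long discrete steps [8], a non-linear objective function [9] or a non-separable barrier [10]. We know of no earlier necessary conditions on $\theta$.

Our aim is to find exactly how far Condition 2 can be weakened when degeneracy is allowed. We consider continuous trajectories from interior points. The same function $\theta$ is used for all components, and we assume only that it is continuous, vanishes only at zero, and has $\int_0^1dv/\theta(v)=\infty$.

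The methods are described in Section 1. In Section 2 we obtain a necessary and sufficient condition for the averaged estimate to converge on every problem. In Section 3 we do the same for the estimate itself: $\theta$ must either vary regularly at zero or belong to an explicit class of flat functions. In both cases, problems with at most three dual constraints already decide the question.

In Section 4 we ask only that the estimate approach the primal solution set. We give a sufficient condition, and show that it is also necessary if $\theta$ is non-decreasing and $\theta(2v)=O(\theta(v))$ near zero.

Section 5 contains the examples. After $v$ or $v^2$ is multiplied by a suitable factor arbitrarily close to one, there is a problem on which, from every interior point, the estimate has a component at most $-1$ at all large times. Hence neither half of Condition 2 can simply be omitted. The first example also applies to the discrete method with a small constant step.

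## 1. THE METHODS AND THEIR PRIMAL ESTIMATES

By a *problem* we mean a pair

$$\min\{c^\top x:\ Ax=b,\ x\ge 0_n\},\tag{1.1}$$

$$\max\{b^\top u:\ v(u)=c-A^\top u\ge 0_n\},\tag{1.2}$$

in which $A$ is an $m\times n$ matrix of rank $m<n$, both programs have solutions, and $U_0=\{u: v(u)>0_n\}$ is non-empty. The solution set of (1.1) is denoted by $X_*$. Superscripts denote components, and scalar functions act on vectors componentwise.

A transformation $v^i=\varphi(w^i)$ defines $\theta$ by $\theta(\varphi(w))=\dot\varphi(w)^2$. Let $G=G(v)$ be the diagonal matrix with entries $\theta(v^i)$. The following is assumed throughout.

**Condition A.** *The function $\theta$ is continuous on $[0,\infty)$, $\theta(0)=0$, $\theta(v)>0$ for $v>0$, and $\int_0^1dv/\theta(v)=\infty$.*

This is Condition 1 of [1], together with a barrier requirement which keeps the trajectories inside $U_0$. The latter holds whenever $\theta(v)=O(v)$.

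The methods have the form

$$\frac{du}{dt}=q(u),\qquad q(u)=[R+AG^{-1}A^\top]^{-1}b,\qquad u(0)=u_0\in U_0.\tag{1.3}$$

The choices $R=0$, $R=I_m$ and $R=I_m+AA^\top$ give methods (2.9), (1.26) and (2.23) of [1], respectively. We fix any one of the three. The *current estimate* is $x(u)=G^{-1}A^\top q(u)$, so that

$$Gx=A^\top q,\qquad Ax=b-Rq.\tag{1.4}$$

For the third method, the vector used in [1] differs from this one by $A^\top q$, which will be seen to tend to zero. We write $v(t)=v(u(t))$ and $x(t)=x(u(t))$.

Put

$$s(v)=\int_v^1\frac{d\zeta}{\theta(\zeta)},\qquad \psi=s^{-1}.$$

Both functions are strictly decreasing, $s(+0)=\infty$ and $\psi(\infty)=0$. Since $\dot v=-Gx$, we have $ds(v^i)/dt=x^i$. We define the *averaged estimate* by

$$\bar x(t)=\frac{s(v(t))}{t}=\frac{s(v(0))}{t}+\frac1t\int_0^t x(\tau)\,d\tau .\tag{1.5}$$

The mapping $H(u)=As(v(u))+Ru$ has the positive definite Jacobian $R+AG^{-1}A^\top$, and so is injective on $U_0$. Along a trajectory,

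$$H(u(t))=H(u_0)+tb.\tag{1.6}$$

For $R=0$, the curve $H(u)=tb$ is the central path of a barrier $\sum_i f(v^i)$ with $f'=-s$, and $s(v)/t$ is the corresponding multiplier (see [7]).

We need two properties of $x(u)$. If a matrix $M$ has full row rank, the matrices $DM^\top(MDM^\top)^{-1}$ are bounded uniformly over all positive diagonal $D$ (Dikin's lemma, see [11, 12]). Taking $M=[A\ \ R^{1/2}]$ and $D=\operatorname{diag}(G^{-1},I_m)$, we find that $x(u)$ is bounded on $U_0$.

Next, for $x_*\in X_*$, equations (1.4) give $x^\top Gx\le b^\top q=x_*^\top Gx$. By Cauchy's inequality, $x^\top Gx\le x_*^\top Gx_*$. Hence, by complementary slackness,

$$Gx\to0_n,\qquad q\to 0_m,\qquad Ax\to b\tag{1.7}$$

along any bounded sequence in $U_0$ whose limit points solve (1.2).

The next lemma is essentially known (cf. [7]). We prove it in the form needed here.

**Lemma 1.** *System (1.3) has a unique solution, which is defined for all $t\ge0$ and is bounded. The function $\bar x(t)$ is bounded for $t\ge1$. As $t\to\infty$, all limit points of $\bar x(t)$ and $u(t)$ solve (1.1) and (1.2), respectively, and (1.7) holds.*

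**Proof.** Local existence follows from Peano's theorem, and uniqueness from (1.6). Since $x$ is bounded, $s(v^i(t))$ grows at most linearly. Thus no $v^i$ approaches zero in finite time.

Suppose that $\|u(t_k)\|\to\infty$ and $u(t_k)/\|u(t_k)\|\to z$. Then $r=-A^\top z$ is non-negative and non-zero. The function $b^\top u(t)$ is non-decreasing and bounded above, so $b^\top z=0$. Multiplying (1.6) by $z^\top$, we obtain

$$r^\top[s(v(t_k))-s(v(0))]=z^\top R\,(u(t_k)-u_0).$$

The left-hand side is negative for large $k$, because $v^i(t_k)\to\infty$ whenever $r^i>0$. The right-hand side is zero if $Rz=0_m$, and tends to $+\infty$ otherwise. This contradiction shows that the solution is bounded, and it therefore exists for all $t\ge0$.

By (1.5), $\bar x$ is bounded. Let $(\xi,u_\infty)$ be a limit point of $(\bar x,u)$. From (1.6), $A\xi=b$. Since $s(v^i)$ is bounded below, $\xi\ge0_n$. Finally, $\xi^i=0$ whenever $v^i(u_\infty)>0$. Hence both points are optimal, and (1.7) applies. □

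If (1.2) has a unique non-degenerate solution, (1.7) shows that $x(t)$ converges for every $\theta$. All the failures found below are therefore caused by degeneracy. We also note that if $c=0_n$ and $b=A\sigma$ with $\sigma>0_n$, then $\sigma\in X_*$, so that $v(t)\to0_n$.

A positive continuous function $f$ *varies regularly* with index $p$, at zero or at infinity, if $f(\lambda y)/f(y)\to\lambda^p$ there for every $\lambda>0$. It *varies slowly* if $p=0$. We use the uniform convergence theorem [13, Theorem 1.5.2]: this limit is uniform on compact subsets of $(0,\infty)$, and for a negative index at infinity it is uniform on $[1,\infty)$.

## 2. THE CONVERGENCE OF THE AVERAGED ESTIMATE

**Condition B.** *Either $s$ varies regularly at zero, or there is a positive function $a$ such that*

$$\lim_{t\to\infty}\frac{\psi(t)-\psi(\lambda t)}{a(t)}=\ln\lambda\qquad\text{for all }\lambda>0.\tag{2.1}$$

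Relation (2.1) says that $-\psi$ belongs to de Haan's class $\Pi$ [13, Chapter 3]. By monotonicity it is locally uniform in $\lambda$. Since $\psi>0$ and $\lambda$ is arbitrary, it implies that $\psi/a\to\infty$, and hence that $\psi$ varies slowly.

**Theorem 1.** *If Condition B holds, then on every problem $\bar x(t)$ converges to a point of $X_*$ which does not depend on $u_0$. If it fails, there is a problem with $n\le3$ on which $\bar x(t)$ has no limit for any $u_0\in U_0$.*

For regularly varying $s$, the sufficiency argument is in the spirit of [4]–[6]. The main point is the necessity.

**Proof.** *Sufficiency.* Suppose that $\xi\ne\xi'$ are limit points of $\bar x$, on the same trajectory or on two different ones. Put $d=\xi'-\xi$ and $J=\{j:d^j\ne0\}$. Both points are optimal, so

$$\sum_{j\in J}d^jv^j(u)=0\qquad\text{for all }u.\tag{2.2}$$

In particular, $d$ has components of both signs. If $j\in J$ and $\xi^j=0$, then $d^j>0$. Limits below are taken along a sequence on which $\bar x\to\xi$.

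Let $s$ have index $-\rho\le0$, and let $\xi^i>0$, so that $v^i\to0$. If $v^j\le\lambda v^i$ along a subsequence, then $\xi^j\ge\lambda^{-\rho}\xi^i$. The same is true with both inequalities reversed.

If $\rho=0$, it follows that $v^i/v^j\to0$ whenever $\xi^i>\xi^j$. Interchanging $\xi$ and $\xi'$ if necessary, we may assume that the least of their components with indices in $J$ is $\xi^j$. Then $d^j>0$, and $\xi^i>\xi^j$ for every $i$ with $d^i<0$. Dividing (2.2) by $v^j$ gives a contradiction.

If $\rho>0$, it follows that $v^j/v^i\to(\xi^i/\xi^j)^{1/\rho}\in(0,\infty]$. Divide (2.2) by $v^i$, where $d^i<0$. Any infinite terms in the limit are positive, so there are none. Thus $\xi^j>0$ on $J$, and $\sum_Jd^j(\xi^j)^{-1/\rho}=0$. The same holds for $\xi'$. Subtracting the two equations gives a vanishing sum of non-zero terms of one sign, which is impossible.

Finally, let (2.1) hold. We may assume that $\sum_Jd^j\ge0$. Write (2.2) as

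$$\frac{\psi(t)}{a(t)}\sum_{j\in J}d^j+\sum_{j\in J}d^j\,\frac{v^j-\psi(t)}{a(t)}=0 .$$

The fraction in the second sum tends to $-\ln\xi^j\in(-\infty,+\infty]$. Again any infinite terms are positive. Hence $\sum_Jd^j=0$, $\xi^j>0$ on $J$, and $\sum_Jd^j\ln\xi^j=0$. Since $\sum_Jd^j=0$, the argument also applies to $\xi'$, and subtraction gives a contradiction as before.

*Necessity.* Suppose that every problem with $n\le3$ has a trajectory on which $\bar x$ converges. For $0<\lambda<1$, take

$$A=[\,1\ \ \lambda\,],\qquad b=1,\qquad c=0_2.\tag{2.3}$$

Here $v=(r,\lambda r)$ with $r\to0$. The limit $\xi$ of $\bar x$ satisfies $\xi^2\ge\xi^1\ge0$ and $\xi^2>0$. Therefore the limit

$$f(\lambda)=\lim_{r\to0}\frac{s(r)}{s(\lambda r)}=\frac{\xi^1}{\xi^2}\in[0,1]\tag{2.4}$$

exists. The function $f$ is monotone and multiplicative on $(0,1)$. So either $f(\lambda)=\lambda^\rho$ with $\rho\ge0$, in which case $s$ varies regularly, or $f\equiv0$.

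Let $f\equiv0$. Then $\psi$ varies slowly, that is, $F(y)=\psi(e^y)$ satisfies $F(y+h)/F(y)\to1$ as $y\to\infty$ for every $h$. For $g,h>0$, put $\kappa=h/(g+h)$ and $\sigma=(e^{-g},1,e^h)^\top$, and take

$$A=\begin{bmatrix}1&\kappa&0\\0&1-\kappa&1\end{bmatrix},\qquad b=A\sigma,\qquad c=0_3.\tag{2.5}$$

In this problem $v(t)\to0_3$ and

$$h\,(v^1-v^2)=g\,(v^2-v^3).\tag{2.6}$$

The limit of $\bar x$ has the form $\sigma+\eta\,(\kappa,-1,1-\kappa)^\top$. We show that $\eta=0$.

The quantity $y=\ln s(v^2(t))$ takes all sufficiently large values, and $v^2=F(y)$. If $\eta>0$, there is $g'\in(0,g)$ such that $v^1<F(y-g')$ and $v^3<F(y+h)$ for large $t$. By (2.6),

$$h\,[F(y-g')-F(y)]>g\,[F(y)-F(y+h)]$$

for all large $y$. Integrating over $[Y,\infty)$ and using $F(\infty)=0$, we obtain

$$h\int_{Y-g'}^{Y}F\,dy\ \ge\ g\int_Y^{Y+h}F\,dy .$$

Dividing by $F(Y)$ and letting $Y\to\infty$ gives $g'\ge g$, a contradiction. If $\eta<0$, all these inequalities are reversed, with some $g'>g$, and we again have a contradiction.

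Thus $\bar x\to\sigma$. By (2.6), for all large $y$ there are numbers $g_y\to g$ and $h_y\to h$ such that $K_y(g_y,h_y)=h/g$, where

$$K_y(g,h)=\frac{F(y)-F(y+h)}{F(y-g)-F(y)}.$$

This holds for every pair $(g,h)$, and $K_y$ decreases in $g$ and increases in $h$. Comparison with the pairs $(g\pm\delta,h\mp\delta)$, followed by $\delta\to0$, shows that $K_y(g,h)\to h/g$. This gives (2.1) with $a(t)=\psi(t/e)-\psi(t)$. □

## 3. THE CONVERGENCE OF THE CURRENT ESTIMATE

The relation between the two estimates is governed by the function

$$\beta(v)=\frac{v}{\theta(v)s(v)}=-\frac{d\ln s}{d\ln v},\qquad 0<v<1.$$

**Lemma 2.** *Suppose that $\beta(v)$ varies slowly at zero, or that $\beta(\psi(t))$ varies slowly at infinity. Then $x(t)-\bar x(t)\to0_n$ for every problem and every $u_0\in U_0$.*

**Proof.** For $0<v'\le v<1$ we have

$$\frac{\theta(v')}{\theta(v)}-\frac{v's(v)}{v\,s(v')}=\frac{v'}{v}\cdot\frac{s(v)}{s(v')}\cdot\left[\frac{\beta(v)}{\beta(v')}-1\right].\tag{3.1}$$

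This tends to zero as $v\to0$, uniformly in $v'$. Indeed, the first two factors on the right lie in $(0,1]$. Under the first hypothesis, discard the second factor and apply the uniform convergence theorem to $1/(t\beta(1/t))$. Under the second, discard the first factor and apply it to $1/(t\beta(\psi(t)))$.

Suppose that $\bar x-x\to d\ne0_n$ along a sequence $t_k\to\infty$. By Lemma 1, $Ad=0_m$. We may assume that $v(t_k)$ converges, and that among the components $v^i(t_k)$ with $d^i\ne0$ the largest always has the same index $j$. By (1.4), $d^\top Gx=0$. Hence, for large $k$,

$$d^\top G\bar x=d^\top G(\bar x-x)\ge\tfrac12(d^j)^2\,\theta(v^j).\tag{3.2}$$

By complementary slackness $G\bar x\to0_n$, so (3.2) gives $v^j\to0$. The constant $d^\top v=d^\top c$ must then be zero. Using (3.1) and the boundedness of $\bar x$, we find

$$\frac{d^\top G\bar x}{\theta(v^j)}=\sum_{i:\,d^i\ne0}d^i\,\frac{v^is(v^j)}{v^js(v^i)}\cdot\frac{s(v^i)}{t_k}+o(1)=\frac{\bar x^j}{v^j}\,d^\top v+o(1)=o(1).$$

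This contradicts (3.2). □

**Condition C.** *Either $\theta$ varies regularly at zero, or $t\,\theta(\psi(t))$ varies slowly at infinity.*

The first alternative includes every function satisfying Condition 2 of [1], and all powers $v^p$ with $p\ge1$. The second includes flat functions such as $v^2e^{-1/v}$.

**Theorem 2.** *The following statements are equivalent:*

(a) *for every problem and every $u_0\in U_0$, the estimate $x(t)$ converges to a solution of (1.1);*

(b) *$x(t)$ has a limit for every problem with $n\le3$ and every $u_0\in U_0$;*

(c) *Condition C holds.*

**Proof.** Clearly (a) implies (b).

Assume (c). If $\theta$ has index $p$, l'Hôpital's rule gives $s(\lambda v)/s(v)\to\lambda^{1-p}$. Thus Condition B holds and $\beta$ varies slowly. If instead $a(t)=t\theta(\psi(t))$ varies slowly, then (2.1) follows from

$$\psi(t)-\psi(\lambda t)=\int_1^\lambda a(\mu t)\,\frac{d\mu}{\mu},$$

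and $\beta(\psi(t))=\psi(t)/a(t)$ varies slowly. In both cases (a) follows from Theorem 1 and Lemma 2.

Now assume (b). By (1.5), $x$ and $\bar x$ have the same limit when $n\le3$, so the necessity part of the proof of Theorem 1 applies. In problem (2.3) we have $x^1/x^2=\theta(\lambda r)/(\lambda\theta(r))$. Hence $\theta(\lambda r)/\theta(r)\to\lambda f(\lambda)$ by (2.4). If $f(\lambda)=\lambda^\rho$, then $\theta$ varies regularly.

It remains to consider $f\equiv0$. In this case (2.1) holds with $a(t)=\psi(t/e)-\psi(t)$, and (2.1) itself shows that $a$ varies slowly. Moreover, $x(t)\to\sigma$ on every trajectory of every problem (2.5). Since $-F'(y)=e^y\theta(F(y))$, it suffices to prove that

$$-F'(y)/a(e^y)\to1.\tag{3.3}$$

Fix $0<\varepsilon<1$. For $k=1,2,\dots$, let $E_k$ be the set of pairs $(g,h)\in(0,\infty)^2$ for which problem (2.5) has the following property:

$$u\in U_0,\quad H(u)=tb,\quad t\ge k\qquad\Longrightarrow\qquad |x^i(u)/\sigma^i-1|\le\varepsilon,\quad i=1,2,3.$$

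By the implicit function theorem, the complement of $E_k$ is open. By (1.6) and the injectivity of $H$, if $H(u_0)=t_0b$, then all solutions of $H(u)=tb$ with $t\ge t_0$ lie on the trajectory from $u_0$. Hence the sets $E_k$ cover $(0,\infty)^2$. By Baire's theorem, some $E_k$ has non-empty interior. In this interior choose a closed segment $I$ of positive length on which $\kappa$ is constant.

For $(g,h)\in I$ and large $y$, put

$$v=(F(y-g),F(y),F(y+h))^\top,\qquad u=-(v^1,v^3)^\top,\qquad \kappa'=\frac{v^2-v^3}{v^1-v^3}.$$

If $\kappa$ is replaced by $\kappa'$ in the matrix $A$, then $v(u)=v$. As $y\to\infty$, we have $\kappa'\to\kappa$ by (2.1), and $e^{-y}H(u)\to b$, uniformly on $I$.

For fixed $\kappa$, the ratio $b^2/b^1=(1-\kappa+e^h)/(\kappa+e^{-g})$ increases strictly from $1$ to $\infty$ with $g+h$. Thus $(g,h)\mapsto(\kappa,b^2/b^1)$ is a homeomorphism onto $(0,1)\times(1,\infty)$. Consequently there is a pair $(g',h')$, tending uniformly to $(g,h)$, whose problem (2.5) has parameter $\kappa'$ and a right-hand side $b'$ with $H(u)=tb'$, where $te^{-y}\to1$. For large $y$ this pair lies in $E_k$, and $t\ge k$.

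By (1.4), the estimate $x=x(u)$ in that problem satisfies

$$\theta(v^2)x^2=\kappa'\theta(v^1)x^1+(1-\kappa')\theta(v^3)x^3.$$

Multiplying by $e^y$ and using the definition of $E_k$, we obtain, uniformly on $I$,

$$\frac{1-\varepsilon}{1+\varepsilon}-o(1)\le\frac{\kappa F'(y-g)+(1-\kappa)F'(y+h)}{F'(y)}\le\frac{1+\varepsilon}{1-\varepsilon}+o(1).$$

We average these inequalities over $I$. By (2.1), the mean values of $F'(y-g)$ and $F'(y+h)$ are both $-a(e^y)(1+o(1))$. Since $\varepsilon$ is arbitrary, (3.3) follows. □

**Corollary.** *If $\theta$ satisfies Condition 2 of [1], then $x(t)$ converges to a solution of (1.1) from every $u_0\in U_0$, whether or not the problem is degenerate.*

## 4. THE ASYMPTOTIC FEASIBILITY OF THE CURRENT ESTIMATE

A stopping test does not need $x(t)$ to have a limit. It is enough that $x(t)$ approach $X_*$. We now determine when this happens, under two additional assumptions in the necessity part.

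**Theorem 3.** (a) *If $\beta$ varies slowly at zero, the distance from $x(t)$ to $X_*$ tends to zero for every problem and every $u_0\in U_0$.*

(b) *Let $\theta$ be non-decreasing near zero, with $\theta(2v)=O(\theta(v))$ as $v\to0$. If $\beta$ does not vary slowly at zero, there is a problem with $m=2$ such that, for every $u_0\in U_0$,*

$$\liminf_{t\to\infty}\ \min_i x^i(t)<0 .$$

**Proof.** Part (a) follows from Lemmas 1 and 2.

In (b), $s(v)\ge v/\theta(2v)$ for small $v$, so $\beta$ is bounded near zero. Choose $\lambda_0\in(0,1)$ and $r_k\to0$ such that $\beta(r_k)/\beta(\lambda_0r_k)$ stays away from $1$. By Helly's selection theorem we may assume that the limits

$$T(\lambda)=\lim_k\frac{\theta(\lambda r_k)}{\theta(r_k)},\qquad S(\lambda)=\lim_k\frac{s(\lambda r_k)}{s(r_k)}$$

exist for all $0<\lambda\le1$. The function $T$ is non-decreasing. The function $S\ge1$ is finite and continuous, because $\beta$ is bounded.

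By the choice of $r_k$, we have $T(\lambda_0)S(\lambda_0)\ne\lambda_0$, and by monotonicity this inequality persists on one side of $\lambda_0$. We can therefore fix a continuity point $\lambda\in(0,1)$ of $T$ at which it holds. Write $S=S(\lambda)$. Choose a number $\gamma\ne0$, of the appropriate sign and small modulus, such that

$$\gamma\,(T(\lambda')S-\lambda)+4S\gamma^2<0\tag{4.1}$$

for $\lambda'=\lambda$. Then choose an integer $N$ so large that $\delta=1/(|\gamma|N)$ is less than $\min(\lambda,1-\lambda)$ and (4.1) holds whenever $|\lambda'-\lambda|\le\delta$.

Let $c=0_n$, and let $A$ consist of $N$ columns $(1,0)^\top$, $N$ columns $(0,1)^\top$ and one column $\gamma N(-\lambda,1)^\top$. Equal columns have equal components in $v$, $x$ and $\bar x$, so we use the superscripts $1,2,3$ for the three groups. Then

$$v^3=\gamma N\,(v^2-\lambda v^1),\tag{4.2}$$

and $U_0$ is non-empty. Choose $b$ so that $\sigma=(1,S,2S)$ is primal feasible. All limit points of $x$ and $\bar x$ lie on the line through $\sigma$ with direction $d=(\gamma\lambda,-\gamma,1)$.

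Take any trajectory. Since $v(t)\to0_n$, there are times $t_k\to\infty$ with $v^1(t_k)=r_k$. Passing to a subsequence, let $\bar x(t_k)\to\xi=\sigma+\eta d$ and $x^3(t_k)\to z$.

As $v^3>0$, (4.2) gives $\gamma\,[s(v^2)-s(\lambda r_k)]<0$ at $t_k$. Dividing by $t_k$, we obtain

$$0\ge\gamma\,(\xi^2-S\xi^1)=-\eta\gamma^2(1+\lambda S).$$

Thus $\eta\ge0$, so that $\xi^3\ge2S$ and $\min(\xi^1,\xi^2)\le S$. It follows that $v^3<\max(v^1,v^2)$ at $t_k$ for large $k$. By (4.2) and the inequality $\delta<1-\lambda$, we then have

$$v^2<v^1,\qquad v^3<v^1,\qquad |v^2/v^1-\lambda|<\delta .$$

Along a further subsequence, $\theta(v^i)/\theta(v^1)\to T_i\in[0,1]$ for $i=2,3$, where $T(\lambda-\delta)\le T_2\le T(\lambda+\delta)$.

Differentiating (4.2) gives $\theta(v^3)x^3=\gamma N[\theta(v^2)x^2-\lambda\theta(v^1)x^1]$. We divide by $N\theta(v^1)$ and substitute the limit $\sigma+(z-2S)d$ of $x(t_k)$. The result is

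$$z\left[\frac{T_3}{N}+\gamma^2(T_2+\lambda^2)\right]=\gamma\,(T_2S-\lambda)+2S\gamma^2(T_2+\lambda^2).$$

The right-hand side is negative by (4.1). Hence $z<0$. □

Approaching $X_*$ is strictly weaker than converging. For instance, let $\theta(v)=v^{3+\sin\ell}$ near zero, where $\ell=\ln\ln(1/v)$. L'Hôpital's rule gives $\beta=2+\sin\ell+\cos\ell+o(1)$, so Theorem 3(a) applies. However, $s(\lambda v)/s(v)=\lambda^{-\beta(v)+o(1)}$ is bounded and has no limit for $\lambda\ne1$. By (2.4), neither estimate converges on problem (2.3).

## 5. EXAMPLES IN WHICH THE ESTIMATE REMAINS INFEASIBLE

Theorem 3(b) leaves open the possibility that $x(t)$ is nearly feasible along some sequence of times. We show that even this can fail. For $0<\varepsilon\le1/10$, let

$$\theta(v)=\frac{v}{1+\varepsilon\sin(2\pi\log_8v)},\qquad\theta(0)=0.\tag{5.1}$$

This function is analytic for $v>0$, and differentiation gives $|\dot\theta(v)-1|\le5\varepsilon$ there. It fails Condition 2 of [1] only at the point $v=0$.

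Consider the problem of minimizing $x^7$ over $x\ge0_7$, subject to

$$\begin{aligned}x^1+2x^2+4x^3-7x^7&=7,\\ Lx^j+x^{3+j}-(L+1)x^7&=L+2,\qquad j=1,2,3,\end{aligned}\tag{5.2}$$

where $L>0$. Here $A\bar e=0_4$ for the vector $\bar e$ of ones. Hence $\sum_iv^i=1$, and the dual feasible set is bounded. Small negative vectors $u$ lie in $U_0$. The point $(1,1,1,2,2,2,0)$ is optimal, so $u_*=0_4$ is the unique dual solution. The problem thus satisfies the standing assumptions of Section 3 of [1].

**Theorem 4.** *Let $\theta$ be given by (5.1), and let $L\ge18/\varepsilon$ in (5.2). Then, for every $u_0\in U_0$, the trajectory $u(t)$ converges exponentially to $u_*$, but*

$$\min_ix^i(t)\le-1\qquad\text{for all sufficiently large }t.$$

*The same holds for the sequences $u_{k+1}=u_k+\alpha q(u_k)$ and $x(u_k)$, for every sufficiently small constant step $\alpha>0$.*

**Proof.** In the discrete process, $v_{k+1}^i=v_k^i-\alpha\theta(v_k^i)x^i(u_k)$. Since $x$ is bounded and $\theta(v)=O(v)$, the iterates stay in $U_0$ when $\alpha$ is small. As $s''(v)=O(v^{-2})$, Taylor's formula gives

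$$H(u_k)=H(u_0)+t\,(b+O(\alpha)),\qquad t=k\alpha,$$

with a constant independent of $k$ and $u_0$. We can therefore treat the two cases together, the terms $O(\alpha)$ being absent in continuous time.

Number the dual variables $u^0,\dots,u^3$, and put $r=-u^0$ and $\lambda_j=2^{j-1}$. Then

$$v^j=\lambda_jr+Lv^{3+j},\qquad j=1,2,3.\tag{5.3}$$

We have $s(v)=-\ln v+O(1)$. Hence $-t^{-1}\ln v$ is bounded for large $t$, and each of its limit points $\xi$ satisfies $\xi\ge0_7$ and $A\xi=b+O(\alpha)$. Put $\zeta=\xi-\xi^7\bar e$. Since $A\bar e=0_4$,

$$\sum_{j=1}^3\lambda_j\zeta^j=7+O(\alpha),\qquad L\zeta^j+\zeta^{3+j}=L+2+O(\alpha).$$

Let $\zeta^l$ be the least of $\zeta^1,\zeta^2,\zeta^3$. Then $\zeta^l\le1+O(\alpha)$ and $\zeta^{3+l}\ge2-O(\alpha)$. For small $\alpha$ it follows that, along the sequence defining $\xi$, we have $v^{3+l}=o(v^l)$ and $\lambda_lr/v^l\to1$. The inequality $v^j\ge\lambda_jr$ now gives $\zeta^j\le\zeta^l$ for $j\le3$. Therefore

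$$\zeta^j=1+O(\alpha),\qquad\zeta^{3+j}=2+O(\alpha),\qquad j=1,2,3.$$

This is true for every limit point. Thus $v^1,\dots,v^6$, and with them $u$, tend to zero exponentially. Moreover, $v^{3+j}=o(r)$ and $v^j=\lambda_jr(1+o(1))$.

Put $S_j=\sin(2\pi\log_8r+2\pi(j-1)/3)$. By (5.1) and (1.4),

$$\theta(v^j)=\frac{\lambda_jr\,(1+o(1))}{1+\varepsilon S_j},\qquad \theta(v^j)x^j=\lambda_jq^0+L\theta(v^{3+j})x^{3+j}=\lambda_jq^0+o(r).$$

Since $x$ is bounded, $x^j=(q^0/r)(1+\varepsilon S_j)+o(1)$. By (1.7), $x^7\to0$ and $Ax\to b$. The first equation of (5.2) then determines $q^0/r$, and we obtain

$$x^j=\frac{1+\varepsilon S_j}{1+\varepsilon\bar S}+o(1),\qquad \bar S=\frac{S_1+2S_2+4S_3}{7}.$$

For three sines whose phases differ by $2\pi/3$, the largest exceeds the smallest by at least $3/2$. Hence $\max_jS_j-\bar S\ge3/14$, and

$$\max_{j\le3}x^j\ge1+\frac{3\varepsilon}{14(1+\varepsilon)}-o(1)\ge1+0.19\,\varepsilon-o(1).$$

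The remaining equations of (5.2) give $\min_{j\le3}x^{3+j}\le2-0.19\,L\varepsilon+o(1)$. This is eventually less than $-1$. □

In this example $s$ varies slowly, so the averaged estimate of the continuous method does converge, by Theorem 1. For higher powers, every periodic perturbation that preserves monotonicity produces the same persistent infeasibility.

**Theorem 5.** *Let $\theta(v)=v^pP(\ln v)$ be non-decreasing, where $p>1$ and $P$ is positive, continuous, periodic and not constant. Then there is a problem on which, for every $u_0\in U_0$, we have $\min_ix^i(t)\le-1$ for all sufficiently large $t$.*

**Proof.** Let $\ell$ be a period of $P$, and put $Q=e^{(p-1)\ell}$. The function $\tilde s(v)=\int_v^\infty d\zeta/\theta(\zeta)$ differs from $s$ by a constant, maps $(0,\infty)$ onto itself, and satisfies $\tilde s(e^{-\ell}v)=Q\tilde s(v)$.

As $v\to0$, the function $\beta$ is asymptotic to $v/(\theta\tilde s)$, which is periodic in $\ln v$. If $\beta$ varied slowly, this periodic function would be constant. Then $\tilde s$ and $\theta$ would be multiples of powers, and $P$ would be constant. So Theorem 3(b) applies. We take the problem constructed in its proof, with the same notation.

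The mapping $\tilde H(u)=A\tilde s(v(u))$ is a diffeomorphism of $U_0$ onto an open set, and $\tilde H(e^{-\ell}u)=Q\tilde H(u)$. Its image contains $tb$ for every $t>0$. Indeed, put $v=\tilde s^{-1}(t\sigma+\eta d)$, where $\eta$ runs over the bounded interval on which the argument is positive. The quantity $Nd^1v^1+Nd^2v^2+d^3v^3$ goes from $+\infty$ to $-\infty$, and at its zero (4.2) holds.

Put

$$w(t)=\tilde H^{-1}(tb),\qquad M(u)=G^{-1}A^\top(AG^{-1}A^\top)^{-1},\qquad \hat x(t)=M(w(t))\,b .$$

Since $M(e^{\ell}u)=M(u)$, the continuous function $\hat x$ satisfies $\hat x(Qt)=\hat x(t)$.

On any trajectory,

$$\tilde H(u(t))=tb+O(1),\qquad x=M(u)Ax,\qquad Ax\to b.\tag{5.4}$$

Write $t=Q^kt'$ with $1\le t'<Q$. Then $\tilde H(e^{k\ell}u(t))=t'b+o(1)$, whence $e^{k\ell}u(t)-w(t')\to0$. Thus (5.4) implies that $x(t)=\hat x(t)+o(1)$. By Theorem 3(b) and periodicity, there is $\mu>0$ such that $\min_i\hat x^i\le-\mu$ on some interval of values of $t$.

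Now form the block-diagonal problem consisting of $K$ copies of this one, with right-hand sides $\nu_lb$, where $\nu_l=2Q^{l/K}/\mu$ and $l=1,\dots,K$. Each block satisfies (5.4) with $\nu_lb$ in place of $b$. Its estimate is therefore $\nu_l\hat x(\nu_lt)+o(1)$. If $K$ is large enough, then for every $t$ one of the numbers $\nu_lt$ falls in the above interval after multiplication by an integer power of $Q$. That block has a component at most $-2+o(1)$. □

In particular, Theorem 5 applies to the perturbed affine scaling function $\theta(v)=v^2(1+\varepsilon\sin\ln v)$, $0<\varepsilon\le1/2$. This function is continuously differentiable, and violates Condition 2 of [1] only in that $\dot\theta(0)=0$. It also violates Condition B, so that even the averaged estimate can fail to converge. By Lemma 1, however, the averaged estimate approaches $X_*$ for every $\theta$ satisfying Condition A.
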